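\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Adv}{Adv}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Ueta}{\mathcal{U}_\eta}
\newcommand{\Test}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Truthfulness as a nearly best joint-task equilibrium,\\ with signal-only reports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Agents who can tell their tasks apart can agree in advance on what to report for each one.
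  \citet{frongillo} shows that such an agreement can outpay truthful reporting in the Determinant Mutual Information (DMI) mechanism.
  We show how to make coordination unrewarding in equilibrium without hiding the task order, consulting ground truth, or asking for anything but signals.
  Consider two agents, sufficiently many i.i.d.\ tasks, and an unknown prior whose entries and absolute determinant are at least a known $\eta>0$.
  In our mechanisms, truthful reporting is an exact Bayes--Nash equilibrium among joint-task strategies, and it pays the Shannon mutual information of the prior to within $\eps$.
  No equilibrium pays either agent more than $2\eps$ above the truthful payment, even if the agents share randomness and talk after seeing their signals.
  Equilibria that ignore the signals pay at most $\eps$.
  Our first mechanism has two rounds, and its bounds also cover approximate equilibria.
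  The second has one round, like DMI, but uses exponentially small stakes, and its bounds are for exact equilibria.
  No single mechanism works for every $\eta$.
\end{abstract}

\section{Introduction} \label{sec:intro}

Peer prediction rewards agents for unverifiable reports by comparing those reports with each other.
A central aim of the multi-task literature is \emph{informed truthfulness}: truthful reporting should be an equilibrium, no other way of playing should pay more, and ignoring one's signals should pay strictly less \citep{dg,shnayder,ks19,sy}.
The DMI mechanism of \citet{kong20} achieves this for every nonsingular prior when strategies are \emph{consistent}, meaning that an agent treats each task separately and in the same way.
Richer strategies, in which a report depends on the signals from other tasks, are studied by \citet{zs} and \citet{frongillo}.
The latter allows arbitrary \emph{joint-task} strategies, which may also depend on which task is which.
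He proves that truthfulness remains an equilibrium of DMI, but that informed truthfulness is lost.
In his example, two agents who report $(H,L,H,L)$ without looking earn four times the truthful payment, and neither wishes to deviate.

The customary defense is to show each agent the tasks in a private random order.
That is of no use when tasks can be recognized: two reviewers can agree to accept the papers with short titles.
\citet{gao} identify such cheap shared signals as a basic obstacle to peer prediction, and turn to spot checks against ground truth.
Other remedies have the designer sample the cheap signals \citep{speakeasy}, or elicit them within a hierarchy of signals \citep{ks18b}.
\citet{jf} treat collusion when the prior is known.
We ask whether the payment rule alone can make coordination unrewarding, when the designer sees only the reported signals and knows neither the prior nor what the agents coordinate on.

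We show that it can, for two agents, up to an arbitrarily small $\eps$.
With a large enough number $T$ of tasks, every equilibrium of our mechanisms pays each agent at most
\[
  \frac1T\, I(S_1;S_2\mid Z)+\eps~.
\]
Here $S_1,S_2$ are the agents' signal vectors, and $Z$ consists of everything they observe in common, including any conversation before reporting.
The mechanism never sees $Z$.
If the tasks are i.i.d.\ from a prior $U$ whose entries and absolute determinant are at least $\eta$, and the initial common information is independent of the signals, then truthfulness is an exact equilibrium and attains this bound to within $2\eps$.
The designer must know $\eta$ but not $U$, and some such knowledge is necessary (Proposition~\ref{prop:necessity}).
The guarantees concern equilibria, so they do not cover agents who can sign binding agreements.

The construction rests on a tie in the analysis of \citet{frongillo}.
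If an agent has the same signal on two tasks, she cannot tell which of a truthful peer's two answers belongs to which task.
We let her bet on this question, and we fine her peer whenever she does.
The bet is exactly fair for a truthful agent, whatever the prior.
Conversely, we prove that if neither agent can win it, then noisy correlation between their reports must come from information that they do not have in common.
Bets need no extra messages, because they are placed through report patterns that truthful agents rarely produce.
After building a score for blocks of tasks in \S~\ref{sec:block}, we carry out this plan in \S~\ref{sec:two} with two rounds of reports (Theorem~\ref{thm:two}).
In \S~\ref{sec:one} we remove the second round at the price of exponentially small stakes, which yields a payment rule for the very game that Frongillo studies (Theorem~\ref{thm:one}).

Several ingredients are borrowed.
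Paying mutual information is due to \citet{ks19}, and the role of the determinant in exactly truthful payments is explained by \citet{kong26}.
\citet{ks18a} rank equilibria through payment terms that an agent's own report does not affect, in a mechanism that collects forecasts.
Challenges, and incentives on widely separated scales, are familiar from implementation theory \citep{mr,am}.

\section{Setting} \label{sec:setting}

We use the model of \citet{frongillo} with two agents, and add common information and communication.
We write $j$ for the peer of agent $i$.
Logarithms are natural, and matrix norms are entrywise.

\subsection{Tasks, signals, and strategies}

There are $T$ tasks, each with possible answers $\C=[C]$, where $C\ge2$.
We view a distribution $V$ on $\C^2$ as a matrix, with row sums $V(a,\cdot)$, column sums $V(\cdot,b)$, and Shannon mutual information $I(V)$.
For such matrices,
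\begin{equation} \label{eq:det}
  |\det V|\le\min_a V(a,\cdot)
  \qquad\text{and}\qquad
  |\det V-\det V'|\le\|V-V'\|_1~.
\end{equation}
Both follow because a determinant, and likewise each cofactor, is bounded by the product of the $\ell_1$ norms of its rows.
For $\eta\in(0,1)$, let
\[
  \Ueta:=\{U\in\Delta(\C^2): U(a,b)\ge\eta\text{ for all }a,b,\text{ and }|\det U|\ge\eta\}~.
\]
Every nonsingular prior with full support lies in some $\Ueta$.

\begin{definition}[Environment]
  An \emph{environment} consists of finite-valued random variables $(S_1,S_2,Z_0)$, of which agent $i$ observes $(S_i,Z_0)$, followed by finitely many rounds in which the agents send each other messages from finite sets.
  We write $Z$ for $Z_0$ together with these messages.
  The environment is \emph{standard with prior $U$} if $S_1,S_2\in\C^T$, the pairs $(S_1^t,S_2^t)$ are i.i.d.\ from $U$, and $Z_0$ is independent of them.
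\end{definition}

A strategy draws each message and report, using private randomness, as a function of everything the agent has seen so far.
In a standard environment with constant $Z$ and one round of reports, strategies are precisely the joint-task strategies $\C^T\to\Delta(\C^T)$.
The \emph{truthful} strategy sends constant messages, ignores what it is told, and reports $S_i$.
A profile is an \emph{$\eps_0$-equilibrium} if neither agent can raise her expected payment by more than $\eps_0$, and an \emph{equilibrium} if this holds with $\eps_0=0$.

A mechanism is \emph{signal-only} if it collects one element of $\C$ per agent and task, and nothing else.
We write $R_i$ for the vector of reports that agent $i$ submits in the first round; in a one-round mechanism these are all her reports.
The next fact is standard in secret key agreement \citep{maurer,ac}.

\begin{lemma} \label{lem:talk}
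  Under any strategies, $I(R_1;R_2\mid Z)\le I(S_1;S_2\mid Z)\le I(S_1;S_2\mid Z_0)$.
\end{lemma}

\begin{proof}
  Given $Z$, the sequence $R_1,S_1,S_2,R_2$ is a Markov chain, which gives the first inequality.
  If agent $i$ sends a message $Y$ after the common history $Z'$, then $Y$ is independent of $S_j$ given $(S_i,Z')$.
  Hence $I(S_1;S_2\mid Z',Y)=I(S_1;S_2\mid Z')-I(Y;S_j\mid Z')$, and the second inequality follows by induction.
\end{proof}

\subsection{The DMI payment}

For a set $\Gamma$ of tasks, the answer matrix $M_\Gamma$ counts in entry $(a,b)$ the tasks $t\in\Gamma$ with reports $(r_1^t,r_2^t)=(a,b)$.
Let $V_\Gamma:=M_\Gamma/|\Gamma|$.
Fixing agent $i$, let $Q(a,b):=\Pr[S_j^t=b\mid S_i^t=a]$.
If $U\in\Ueta$, the entries of $Q$ and $|\det Q|$ are all at least $\eta$.

\begin{lemma}[{\citealp[\S~4.1]{frongillo}}] \label{lem:frongillo}
  In a standard environment, suppose the peer is truthful and agent $i$ has signals $s$ and reports $r$.
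  Let $J$ be a set of $C$ tasks.
  If $s$ and $r$ both take every value in $\C$ on $J$, then $\E[\det M_J\mid S_i=s]=\sgn(\pi)\det Q$, where $\pi$ is the permutation with $\pi(s^t)=r^t$ for $t\in J$.
  Otherwise this expectation is zero.
\end{lemma}

For $|\Gamma|\ge2C$, let $D_\Gamma\in[-1,1]$ be the average of the DMI payment $\det M_J\cdot\det M_{J'}$ over all ordered pairs of disjoint $C$-subsets $J,J'\subseteq\Gamma$.
Against a truthful peer, the two factors are independent given $s$ and $r$.

\section{Scoring a block of tasks} \label{sec:block}

We first need a score that is close to mutual information and that charges an agent for each lie.
The empirical mutual information provides the level of the score, and a small multiple of DMI provides the charge.

Let $\mu:=\eta^2/4$.
Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$, and define
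\[
  w(V):=\chi\Bigl(\frac{(\det V)^2}{\eta^2}\Bigr)\prod_{a,b}\chi\Bigl(\frac{V(a,b)}{2\mu}\Bigr)~,
  \qquad
  F(V):=w(V)\,I(V)~.
\]
If $w(V)>0$, then $|\det V|\ge\eta/2$ and all entries of $V$ are at least $\mu$.
In particular, $F$ gives nothing for perfect agreement.
The function $F$ is smooth, equals $I$ on $\Ueta$, and is invariant under transposition and permutation of rows.
Let $\Lambda$ be a Lipschitz constant for $\nabla F$ on $\Delta(\C^2)$ in the Euclidean norm.

\begin{definition}[Block score]
  A vector is \emph{thin} on $\Gamma$ if some element of $\C$ occurs in it at most once on $\Gamma$.
  For $\alpha\in(0,\frac12]$ and $|\Gamma|=n$, let $\beta_n:=\alpha\eta^2n^{-2C-1}$ and
  \[
    K_i^\Gamma:=F(V_\Gamma)+\alpha D_\Gamma+\beta_n\ones[r_i\text{ is thin on }\Gamma]~.
  \]
\end{definition}

Note that $|K_i^\Gamma-F(V_\Gamma)|\le2\alpha$ and $|K_i^\Gamma|\le C$.
For the rest of this section, the environment is standard with prior $U\in\Ueta$ and the peer is truthful.
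If agent $i$ is truthful too, then $\E D_\Gamma\ge0$, $\E V_\Gamma=U$ and $\E\|V_\Gamma-U\|_2^2\le1/n$, so
\begin{equation} \label{eq:value}
  \E K_i^\Gamma\ \ge\ \E F(V_\Gamma)\ \ge\ \max\{0,\ I(U)-\Lambda/n\}~.
\end{equation}
Given signals $s$ and reports $r$, define the \emph{number of lies} on $\Gamma$ as
\[
  k:=\min_\pi|\{t\in\Gamma:r^t\ne\pi(s^t)\}|~,
\]
where $\pi$ ranges over permutations of $\C$.

\begin{proposition}[Cost of lying] \label{prop:block}
  Let $\lambda:=2^{-C-8}\alpha\eta^2$.
  There is $n_0=n_0(C,\eta,\alpha)$ such that the following holds for $|\Gamma|=n\ge n_0$.
  Conditional on any signals $s$, reporting $r$ instead of $s$ does not increase $\E K_i^\Gamma$.
  If $k\ge1$ and $s,r$ are not both thin on $\Gamma$, it decreases $\E K_i^\Gamma$ by at least
  \[
    \max\Bigl\{\frac{\beta_n}{2},\ \frac{2\lambda k}{n}\,\E\,w(V_\Gamma)\Bigr\}~,
  \]
  where the last expectation is conditional on $s$ and uses the reports $r$.
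\end{proposition}

\begin{proof}
  By symmetry take $i=1$.
  We treat the terms $D_\Gamma$ and $F$ in turn, and then combine them.

  Let $n_c$ count the tasks in $\Gamma$ with signal $c$.
  Call a $C$-set \emph{complete} for a vector if the vector takes every value on it.
  The fraction $\nu$ of pairs $(J,J')$ with both sets complete for $s$ is zero if $s$ is thin, and is at least $n^{-2C}\prod_c n_c(n_c-1)$ in any case.
  Suppose $\nu>0$ and draw such a pair uniformly, so that $J$ contains an independent uniform task from each signal class.
  Let $q$ be the probability that $J$ is complete for $r$.
  Now draw a uniform task $u\in\Gamma$ and substitute it for the member of $J$ with the same signal.
  This preserves the law of $J$.
  If $J$ was complete for $r$, then with probability at least $k/n$ the new set is not.
  Thus $1-q\ge qk/n$, and so $1-q\ge k/(2n)$.
  By Lemma~\ref{lem:frongillo}, reporting $r$ lowers $\E D_\Gamma$ by at least
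  \begin{equation} \label{eq:dmi-loss}
    (\det Q)^2\,\nu\,k/(2n)~.
  \end{equation}
  This also holds when $\nu=0$, since then $\E D_\Gamma=0$ for every report.

  For $F$, relabel $r$ so that it differs from $s$ in exactly $k$ places.
  Let $V_0$ and $V_1$ be the matrix $V_\Gamma$ under reports $s$ and $r$.
  For $x\in[0,1]$ put $V_x:=(1-x)V_0+xV_1$ and $\bar V_x:=\E V_x$.
  Then $\bar V_0=\mathrm{diag}(n_c/n)\,Q$, and $\bar V_1$ arises from $\bar V_0$ by passing the row label through a channel, which increases neither $I$ nor $|\det|$.
  In both matrices each entry is at least $\eta$ times its row sum.
  So by eq.~\eqref{eq:det}, whenever the first factor of $w$ is positive at one of them, the other factors equal $1$.
  Hence $F(\bar V_1)\le F(\bar V_0)$.
  Now write $F(V_1)-F(V_0)=\int_0^1\nabla F(V_x)\cdot(V_1-V_0)\,dx$, and replace $\nabla F(V_x)$ by $\nabla F(\bar V_x)$.
  As $\|V_1-V_0\|_2\le2k/n$ and $\E\|V_x-\bar V_x\|_2\le n^{-1/2}$, we obtain
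  \begin{equation} \label{eq:plugin}
    \E[F(V_1)-F(V_0)]\ \le\ F(\bar V_1)-F(\bar V_0)+2\Lambda kn^{-3/2}\ \le\ 2\Lambda kn^{-3/2}~.
  \end{equation}

  If $k=0$, then $r$ is thin exactly when $s$ is, and eqs.~\eqref{eq:dmi-loss} and~\eqref{eq:plugin} show that there is no gain.
  If both are thin and $n>1/\mu$, both have expected score $\beta_n$.
  Assume now that neither case applies.

  First suppose $|\det\bar V_0|\ge\eta/4$.
  For large $n$ we have $n_c\ge\eta n/4\ge2$, so $(\det Q)^2\nu\ge2^{-C}(\det\bar V_0)^2\ge2^{-C-4}\eta^2$.
  The loss is therefore at least
  \[
    8\lambda k/n-2\Lambda kn^{-3/2}-\beta_n\ \ge\ 2\lambda k/n\ \ge\ \beta_n/2
  \]
  for large $n$.

  Suppose instead that $|\det\bar V_0|<\eta/4$, so also $|\det\bar V_1|<\eta/4$.
  By eq.~\eqref{eq:det}, $w(V_1)>0$ requires $\|V_1-\bar V_1\|_1\ge\eta/4$.
  Hoeffding's inequality gives $\E w(V_1)\le2C^2e^{-n\eta^2/(8C^4)}$, which is at most $\beta_n/(2C)$ for large $n$.
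  The gain in $F$ is then at most $\beta_n/2$.
  The other two terms lose at least $\beta_n$ in total.
  Indeed, if $s$ is thin, the agent gives up the bonus $\beta_n$.
  If not, then $\nu\ge4n^{-2C}$, so she loses at least $2\beta_n$ in $\alpha D_\Gamma$ and gains at most the bonus.
  The net loss is at least $\beta_n/2\ge\E w(V_1)$, which suffices because $2\lambda k/n\le1$.
\end{proof}

Thin reports are rare under truthful play.
Whatever agent $i$'s signals, the peer is thin on a block of size $m$ with probability at most
\[
  \rho_m:=Cm(1-\eta)^{m-1}~.
\]
We use them to carry bets.
Each of our mechanisms sets aside an \emph{objection block} $\Gamma$.
Let $O_i:=\ones[r_i\text{ is thin on }\Gamma]$, and say that agent $i$ \emph{objects} when $O_i=1$.
Her \emph{sign} is $g_i:=O_i$ if her first report in $\Gamma$ is $1$, and $g_i:=-O_i$ otherwise.
She can object with either sign by making a constant report on $\Gamma$.

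\begin{lemma} \label{lem:object}
  Let $|\Gamma|=m\ge n_0$ and $0\le\gamma\le\beta_m/(2\rho_m)$.
  Conditional on any signals, truthful reporting maximizes $\E[K_i^\Gamma+\gamma O_iO_j]$.
\end{lemma}

\begin{proof}
  By Proposition~\ref{prop:block}, no deviation raises the first term.
  A deviation raises the second only if $r$ is thin and $s$ is not.
  It then gains at most $\gamma\rho_m$ and loses at least $\beta_m/2$.
\end{proof}

\section{Two rounds} \label{sec:two}

The idea is clearest when the mechanism may disclose some reports before it collects the last few.
The agents may see all of their signals from the start, and may also talk between the rounds.

\begin{theorem} \label{thm:two}
  Let $C\ge2$ and $\eta,\eps\in(0,1)$.
  There are $\eps_0>0$ and $T_0$ such that for every $T\ge T_0$, some two-round signal-only mechanism for two agents has the following properties.
  \begin{enumerate}
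    \item[(a)] In every standard environment with prior $U\in\Ueta$, the truthful profile is an equilibrium and pays each agent at least $I(U)-\eps$ in expectation.
    \item[(b)] In every environment, every $\eps_0$-equilibrium pays each agent at most $I(R_1;R_2\mid Z)/T+\eps$ in expectation.
  \end{enumerate}
  Payments are bounded in absolute value by a function of $C$ and $\eta$.
  For fixed $C$, both $T_0$ and $1/\eps_0$ are polynomial in $1/\eta$ and $1/\eps$.
\end{theorem}

\begin{corollary} \label{cor:informed}
  In a standard environment with prior $U\in\Ueta$, no equilibrium of this mechanism pays either agent more than $2\eps$ above her truthful payment.
  An equilibrium in which some agent ignores her signals, or reveals them all to her peer before reporting, pays each agent at most $\eps$.
  If $\eps<\eta^2/4$, this is strictly less than the truthful payment.
\end{corollary}

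\begin{proof}
  By Lemma~\ref{lem:talk}, $I(R_1;R_2\mid Z)\le T\,I(U)$, and in the two special cases $I(R_1;R_2\mid Z)=0$.
  The product of the marginals of $U$ is singular, so Pinsker's inequality and eq.~\eqref{eq:det} give $I(U)\ge\eta^2/2$.
\end{proof}

\subsection{The mechanism}

Set
\[
  L:=\frac{8C}{\mu^3}~,\qquad \alpha:=\frac{\eps}{10}~,\qquad \zeta:=\frac{\eps}{10L}~,\qquad \gamma:=\frac{4C}{\zeta}~,\qquad \eps_0:=\frac{\lambda\zeta}{2}~.
\]
Choose $m\ge n_0$ with $\gamma\le\beta_m/(2\rho_m)$ and $L\rho_m\le\eps/2$, which is possible since $\rho_m$ decays exponentially.
Split the tasks as $T_1\sqcup T_2$, with $|T_2|=m$ and $|T_1|=n:=T-m$.
\begin{enumerate}
  \item The agents report on $T_1$. Let $V:=V_{T_1}$.
  \item The mechanism draws a uniform ordered pair $(t,u)$ of distinct tasks in $T_1$.
  Its \emph{disclosure} to agent $i$ consists of $(t,u)$, the peer's reports on $T_1\setminus\{t,u\}$, and the unordered set $\{r_j^t,r_j^u\}$.
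  \item The agents report on $T_2$, which is the objection block.
\end{enumerate}
An objecting agent's sign is her guess at the order of the two hidden reports.
With
\[
  \xi_i:=\ones[r_i^t=r_i^u]\,\sgn(r_j^t-r_j^u)\ \in\{-1,0,1\}~,
\]
agent $i$ is paid
\begin{equation} \label{eq:pay-two}
  P_i:=K_i^{T_1}+\lambda\,w(V)\,g_i\,\xi_i+\frac{\lambda}{\gamma}\bigl(K_i^{T_2}+\gamma O_iO_j\bigr)-L\,O_j~.
\end{equation}
The fine $LO_j$ does not depend on her own second-round report.
The term $O_iO_j$ encourages her to object if she expects her peer to, so that the fine cannot fall on just one of them.

\subsection{The swap inequality}

In this subsection $(A,B,Z)$ are arbitrary finite-valued random variables, where $A,B\in\C^n$ are two report vectors with normalized answer matrix $V$.
Draw $(t,u)$ independently as above, and define agent $i$'s \emph{advantage} by
\[
  \Adv_i:=\sup_g\ \E[w(V)\,g\,\xi_i]~.
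\]
The supremum is over $g\in[-1,1]$ computed from $Z$, her own reports, her disclosure, and independent randomness.

\begin{proposition}[Swap inequality] \label{prop:swap}
  \[
    \E F(V)\ \le\ \frac{I(A;B\mid Z)}{n}+\frac{4C}{\mu^3}(\Adv_1+\Adv_2)+\frac{18C^2}{\mu^3\sqrt n}~.
  \]
\end{proposition}

The proof reveals the report pairs one task at a time.
If agent 1 has no advantage, the law of the next pair has the same row conditionals as $V$.
If agent 2 has none, it has the same column conditionals.
A positive distribution is determined by its conditionals \citep[see][]{besag}, so the next pair has law $V$ and accounts for $I(V)$ of the mutual information.

For distributions $p,W$ on $\C^2$, we measure the mismatch of row conditionals by
\[
  e_1(p,W):=\sum_{a,b}\bigl|W(a,\cdot)\,p(a,b)-p(a,\cdot)\,W(a,b)\bigr|~,
\]
and that of column conditionals by $e_2(p,W):=e_1(p^\top,W^\top)$.
Let $\phi(a,b)$ be the sign of the $(a,b)$ term in this sum, and for any distribution $W'$ put
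\[
  \Phi(W';a,b):=\sum_d W'(a,d)\bigl(\phi(a,b)-\phi(a,d)\bigr)\ \in[-2,2]~.
\]
Expanding the sum shows that
\begin{equation} \label{eq:phi}
  \E_{(a,b)\sim p}\,\Phi(W;a,b)=e_1(p,W)~.
\end{equation}

\begin{lemma} \label{lem:conditionals}
  If every entry of $W$ is at least $\kappa>0$, then for every distribution $p$,
  \[
    \|p-W\|_1\le\frac{e_1(p,W)+e_2(p,W)}{\kappa^2}
    \qquad\text{and}\qquad
    I(W)\le I(p)+\frac{2C}{\kappa}\|p-W\|_1~.
  \]
\end{lemma}

\begin{proof}
  Let $p'(a,b):=p(a,\cdot)W(a,b)/W(a,\cdot)$ and $p''(a,b):=p(\cdot,b)W(a,b)/W(\cdot,b)$.
  Then $\|p-p'\|_1\le e_1/\kappa$ and $\|p-p''\|_1\le e_2/\kappa$, while $\|p'-W\|_1$ is the distance between the row marginals of $p$ and $W$.
  The row marginals of $p''$ and $W$ are the images of the column marginals of $p$ and $W$ under a stochastic matrix with entries at least $\kappa$.
  Such a matrix multiplies $\ell_1$ distances between distributions by at most $1-\kappa$.
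  Therefore $\|p-W\|_1\le e_1/\kappa+e_2/\kappa+(1-\kappa)\|p-W\|_1$, which is the first claim.

  If $\|p-W\|_1>\kappa/2$, the second claim follows from $I(W)\le\log C$.
  Otherwise every $q$ on the segment from $p$ to $W$ has entries at least $\kappa/2$.
  Along the simplex, the gradient of $I$ at $q$ has entries $\log\bigl(q(a,b)/(q(a,\cdot)q(\cdot,b))\bigr)$, which are at most $\log(2/\kappa)\le2/\kappa$ in absolute value.
\end{proof}

\begin{lemma} \label{lem:chain}
  Let $W$ be the normalized answer matrix of $(A,B)$ on a fixed set of tasks, and fix distinct tasks $t_1,t_2,\ldots$.
  Let $p_k$ be the conditional law of $(A^{t_k},B^{t_k})$ given $Z$, $W$, and the report pairs at $t_1,\ldots,t_{k-1}$.
  Then $\sum_k\E I(p_k)\le I(A;B\mid Z)+C^2\log(n+1)$.
\end{lemma}

\begin{proof}
  For any random variable $Y$ and task $t$, the chain rule gives
  \[
    I(A;B\mid Y)=I(A^t;B\mid Y)+I(A;B\mid Y,A^t)\ \ge\ I(A^t;B^t\mid Y)+I(A;B\mid Y,A^t,B^t)~.
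  \]
  Iterating from $Y=(Z,W)$ bounds the sum by $I(A;B\mid Z,W)\le I(A;B\mid Z)+H(W)$.
  Finally, $W$ takes at most $(n+1)^{C^2}$ values.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
  Draw an independent uniform ordering $t_1,\ldots,t_n$ of the tasks, and define $p_k$ as in Lemma~\ref{lem:chain} with $W=V$.
  It depends on the ordering only through $t_1,\ldots,t_k$.
  Fix $k<n$ and put $(t,u):=(t_k,t_{k+1})$, which is a uniform pair of distinct tasks.
  Take $\phi$ and $\Phi$ for the pair $(p_k,V)$.

  Let $V'$ be the normalized answer matrix on $t_{k+1},\ldots,t_n$.
  Given $(A,B)$, it is the mean of a sample of size $n-k$ drawn without replacement, so $\E\|V'-V\|_1\le C/\sqrt{n-k}$.
  By eq.~\eqref{eq:phi},
  \[
    \E[w(V)e_1(p_k,V)]=\E[w(V)\Phi(V;A^t,B^t)]\le\E[w(V)\Phi(V';A^t,B^t)]+\frac{2C}{\sqrt{n-k}}~.
  \]
  Since $u$ is uniform among the last $n-k$ tasks, the expectation on the right equals
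  \[
    \E\bigl[w(V)\,\ones[A^u=A^t]\,\bigl(\phi(A^t,B^t)-\phi(A^t,B^u)\bigr)\bigr]=2\,\E[w(V)\,g\,\xi_1]~,
  \]
  where $g:=0$ if $A^u\ne A^t$, and otherwise
  \[
    g:=\tfrac12\bigl(\phi(A^t,\max\{B^t,B^u\})-\phi(A^t,\min\{B^t,B^u\})\bigr)~.
  \]
  This $g$ is admissible for agent 1.
  Given $(t,u)$, she can draw $t_1,\ldots,t_{k-1}$ herself, and her disclosure shows the peer's reports there.
  When $A^u=A^t$, the matrix $V$ does not depend on the order of $B^t$ and $B^u$, so she knows $V$, and hence $p_k$ and $\phi$.
  We conclude that $\E[w(V)e_1(p_k,V)]\le2\Adv_1+2C/\sqrt{n-k}$, and symmetrically for agent 2.

  Lemma~\ref{lem:conditionals} with $\kappa=\mu$ now gives, for each $k<n$,
  \[
    \E F(V)\le\E I(p_k)+\frac{2C}{\mu^3}\Bigl(2\Adv_1+2\Adv_2+\frac{4C}{\sqrt{n-k}}\Bigr)~.
  \]
  For $k=n$ use $\E F(V)\le\log C$.
  Average these $n$ bounds and apply Lemma~\ref{lem:chain}.
  The claim follows from $\sum_{k<n}(n-k)^{-1/2}\le2\sqrt n$ and $\log(n+1)\le\sqrt n$.
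\end{proof}

\subsection{Proof of Theorem~\ref{thm:two}}

\begin{proof}[Proof of (a)]
  Let the peer be truthful, and condition on agent $i$'s signals $s$ and first-round reports $r$, which contain $k$ lies on $T_1$.
  The fine in eq.~\eqref{eq:pay-two} is beyond her control.
  The peer's reports on $T_2$ are independent of the disclosure, so truthfulness maximizes the third term by Lemma~\ref{lem:object}.

  Consider the second term, and a pair $(t,u)$ with $r^t=r^u$.
  If also $s^t=s^u$, then exchanging the peer's reports at $t$ and $u$ preserves their law, the disclosure, and $V$, while it negates $\xi_i$.
  Such pairs contribute zero, however she chooses her sign.
  A pair with $r^t=r^u$ and $s^t\ne s^u$ must contain one of the $k$ lies, which has probability at most $2k/n$.
  The second term is thus worth at most $(2\lambda k/n)\,\E w(V)$, and exactly zero if $k=0$ or $r$ is thin.
  By Proposition~\ref{prop:block}, this never exceeds her loss in the first term.

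  Hence truthfulness is a best response.
  By eq.~\eqref{eq:value} it pays at least $I(U)-\Lambda/n-L\rho_m\ge I(U)-\eps$ for large $T$.
\end{proof}

\begin{proof}[Proof of (b)]
  Fix an $\eps_0$-equilibrium, let $(A,B):=(R_1,R_2)$, and let $g$ be admissible in the definition of $\Adv_i$.
  Agent $i$ can follow her strategy up to the last step and then, whenever she was not going to object, object with a random sign of mean $g$.
  This costs at most $2C\lambda/\gamma=\lambda\zeta/2$ in the term containing $K_i^{T_2}$.
  Since $\eps_0=\lambda\zeta/2$,
  \[
    \E\bigl[(1-O_i)\bigl(w(V)\,g\,\xi_i+O_j\bigr)\bigr]\le\zeta~.
  \]
  It follows that $\Adv_i\le\zeta+\E O_i$.
  Taking $g=0$ for each agent also gives $|\E O_1-\E O_2|\le\zeta$.
  Thus $\Adv_1+\Adv_2\le3\zeta+2\,\E O_j$ for either $j$, and Proposition~\ref{prop:swap} yields
  \[
    \E F(V)-L\,\E O_j\ \le\ \frac{I(A;B\mid Z)}{n}+\frac{3L\zeta}{2}+\frac{18C^2}{\mu^3\sqrt n}~.
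  \]
  The rest of $P_i$ is at most $2\alpha+3\lambda\le0.3\eps$, and $3L\zeta/2=0.15\eps$.
  As $I(A;B\mid Z)\le n\log C$, replacing its denominator $n$ by $T$ costs at most $m\log C/T$.
  The claim follows for large $T$.
\end{proof}

Finally, $|P_i|\le L+C+1$.
For fixed $C$, the constant $\Lambda$ is polynomial in $1/\eta$.
Each condition on $n_0$, $m$ and $T$ above therefore holds beyond a threshold polynomial in $1/\eta$ and $1/\eps$, which completes the proof.

\subsection{Necessity of restricting the prior}

DMI makes truthfulness an equilibrium at every prior.
This alone forces an equilibrium like the one in \citet[\S~3.2]{frongillo}.

\begin{proposition} \label{prop:necessity}
  Consider a signal-only mechanism for two agents, with finitely many rounds and bounded payments.
  Suppose truthfulness is an equilibrium for every nonsingular prior with full support.
  Then for each such prior $U$ and each agent, there is $z\in\C^T$ such that both agents reporting $z$, whatever their signals, is an equilibrium that pays this agent at least her truthful payment.
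\end{proposition}

\begin{proof}
  Take agent 1, and let $q$ be the law of agent 2's signal under $U$.
  The expected payment of a fixed profile is continuous in the prior, so truthfulness is also an equilibrium for the prior $\mathrm{diag}(q)$.
  Under that prior, an agent with signals $z$ knows that her peer will report $z$, and every $z$ has positive probability.
  Hence reporting $z$ is a best response to $z$, for every $z$ and either agent.

  Against the report $z$, agent 1 could instead draw each of her reports independently from the law of $S_1^t$ given $S_2^t=z^t$ under $U$.
  Averaged over $z\sim q^{\otimes T}$, this earns exactly her truthful payment under $U$.
  So for some $z$ the equilibrium $(z,z)$ pays her at least that much.
\end{proof}

\begin{remark}[Only equilibria can be ranked]
  Agents with shared randomness can draw a fictitious pair of signal vectors from $U^{\otimes T}$ and report those.
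  In any mechanism this earns the truthful payment without using the signals.
  Corollary~\ref{cor:informed} therefore cannot extend to all profiles.
  In our mechanism this profile is not an equilibrium for small $\eps$, as each agent knows her peer's reports and would bet on them.
\end{remark}

\section{One round} \label{sec:one}

We now remove the disclosure.
Rather than being shown the peer's reports on earlier tasks, an agent guesses them, and her bet is void unless the guess is correct.
She writes the guess in place of her own reports on those tasks.
To make this affordable, each task carries far less weight than the next.

\begin{theorem} \label{thm:one}
  Let $C\ge2$ and $\eta,\eps\in(0,1)$.
  For all sufficiently large $T$, there are payment functions $P_1,P_2:\C^T\times\C^T\to\mathbb{R}$ with the following properties.
  \begin{enumerate}
    \item[(a)] In every standard environment with prior $U\in\Ueta$, the truthful profile is an equilibrium and pays each agent at least $I(U)-\eps$ in expectation.
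    \item[(b)] In every environment, every exact equilibrium pays each agent at most $I(R_1;R_2\mid Z)/T+\eps$ in expectation.
  \end{enumerate}
  Payments are bounded in absolute value by a function of $C$, $\eta$ and $\eps$.
  Corollary~\ref{cor:informed} holds for this mechanism as well.
\end{theorem}

\subsection{The mechanism}

Let $h:=\lceil30\log C/\eps\rceil$ and $L:=8Ch^3/\mu^3$.
Define $\alpha,\zeta,\gamma$ from this $L$ as before, and let $n:=\lceil T/h\rceil$.
The tasks have four roles.
\begin{itemize}
  \item Tasks $1,\ldots,n$ form the objection block.
  \item Tasks $n+1,\ldots,2n$ name a bet.
  \item Tasks in $\Test:=\{2n+1,\ldots,T-n\}$ are those on which one can bet.
  \item The last $n$ tasks, starting at $t^*:=T-n+1$, set the level of the payment.
\end{itemize}
Write $\Gamma_t:=\{t,\ldots,T\}$ and $V_t:=V_{\Gamma_t}$.
Let $G_t$ indicate that all entries of $V_t$ are at least $\mu/h$.
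If $w(V_{t^*})>0$, then $G_t=1$ for every $t\in\Test$.

Fix a map from $\C^n$ onto the triples $(t,d,W)$, where $t\in\Test$, $d\in\C$, and $W$ is a possible value of $V_t$.
There are at most $TC(T+1)^{C^2}$ triples, so such a map exists for large $T$.
If agent 1's reports on tasks $n+1,\ldots,2n$ name $(t,d,W)$, the outcome of her bet is
\[
  X_1:=g_1\,G_t\,\ones[V_t=W]\ \ones[r_1^u=r_2^u\text{ for all }u\in\Test,\ u<t]\ \Bigl(V_t(r_1^t,\cdot)\,\ones[r_2^t=d]-V_t(r_1^t,d)\Bigr)~.
\]
Define $X_2$ symmetrically, and note that $|X_i|\le1$.
Let $N:=C^T(T+1)^{C^2}$ and $\theta:=\zeta\beta_T/(8CN)$.
With $t$ the task that she names, agent $i$ is paid
\begin{equation} \label{eq:pay-one}
  P_i:=\sum_{u=n+1}^{t^*}\theta^{t^*-u}K_i^{\Gamma_u}
  +\frac{\beta_T}{2}\,\theta^{t^*-t}X_i
  +\theta^{t^*-n}\bigl(K_i^{[n]}+\gamma O_iO_j\bigr)-L\,O_j~.
\end{equation}
Below, $o(1)$ denotes a term that vanishes as $T\to\infty$, uniformly over reports, environments and strategies.
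Since $\theta\to0$, we have $P_i=K_i^{\Gamma_{t^*}}-LO_j+o(1)$, so payments are bounded as claimed.

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}[Proof of (a)]
  Take $i=1$ and a truthful peer, and condition on signals $s$ and reports $r$.
  For large $T$, Proposition~\ref{prop:block} and Lemma~\ref{lem:object} show that truthfulness maximizes the expectation of every term of eq.~\eqref{eq:pay-one} other than the bet.
  Let $t$ be the task named by $r$.

  Suppose $r$ has no lies on $\Gamma_t$, so that it partitions $\Gamma_t$ into the same classes as $s$.
  Given $V_t$ and the peer's reports outside $\Gamma_t$, the peer's reports are exchangeable within each class.
  Hence $r_2^t=d$ has conditional probability $V_t(r^t,d)/V_t(r^t,\cdot)$, and $\E X_1=0$.
  This covers the truthful report.
  If $r$ is thin on $\Gamma_t$, then $G_t=0$ for large $T$, so $X_1=0$.
  In the remaining case, Proposition~\ref{prop:block} shows that the term $u=t$ of the sum loses at least $\theta^{t^*-t}\beta_T/2$, which is the most the bet can pay.

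  Thus truthfulness is a best response.
  By eq.~\eqref{eq:value} it pays at least $I(U)-\Lambda/n-L\rho_n=I(U)-o(1)$.
\end{proof}

\begin{proof}[Proof of (b)]
  Fix an equilibrium and let $(A,B):=(R_1,R_2)$.
  We use two deviations.

  First, whenever agent $i$ was not going to object, she can object with a uniformly random sign, changing only the objection block.
  Her bet then has mean zero, so $\gamma\,\E[(1-O_i)O_j]\le2C$.
  Applying this to both agents gives $|\E O_1-\E O_2|\le\zeta$.

  For the second deviation, fix $t\in\Test$.
  Let $Y_t$ consist of $Z$, $V_{2n+1}$, and the pairs $(A^u,B^u)$ for $u\in\Test$ with $u<t$.
  Given these pairs, $V_{2n+1}$ and $V_t$ determine each other.
  Let $p_t$ be the law of $(A^t,B^t)$ given $Y_t$, and take $\phi$ and $\Phi$ for the pair $(p_t,V_t)$.
  Whenever agent 1's intended report $A$ contains no objection, she can do the following.
  \begin{itemize}
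    \item She draws uniformly a label $d$, a possible value $W$ of $V_t$, and a guess $y$ of the peer's reports on the tasks of $\Test$ before $t$.
    There are $N_t\le N$ choices in all.
    \item She names $(t,d,W)$, reports $y$ on those tasks, and keeps $A$ on $\Gamma_t$.
    \item She computes the value that $Y_t$ would have under her intended report $A$ if $W$ and $y$ were correct.
    She objects with a sign whose mean is the corresponding $\phi(A^t,d)$, or zero if that value of $Y_t$ is impossible.
  \end{itemize}
  The bet is void unless $W$ and $y$ are correct.
  Summing over $d$, the expected outcome of these new bets is $\E[(1-O_1)\,G_t\,\Phi(V_t;A^t,B^t)]/N_t$.
  Only block scores of weight at most $\theta^{t^*-t+1}$ are affected, and together they fall by at most $4C\theta^{t^*-t+1}$.
  The deviation is not profitable, so
  \[
    \E[(1-O_1)\,G_t\,\Phi(V_t;A^t,B^t)]\le8CN\theta/\beta_T=\zeta~.
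  \]
  By eq.~\eqref{eq:phi} and $|\Phi|\le2$, we get $\E[G_t\,e_1(p_t,V_t)]\le\zeta+2\,\E O_1$, and symmetrically for agent 2.
  Lemma~\ref{lem:conditionals} with $\kappa=\mu/h$ then gives, for either $j$ and all $t\in\Test$,
  \begin{equation} \label{eq:delta}
    \E\bigl[G_t\|p_t-V_t\|_1\bigr]\le\delta:=\frac{4h^2}{\mu^2}(\zeta+\E O_j)~.
  \end{equation}

  Next we compare $p_t$ with the matrix $V_{t^*}$ that sets the payment.
  Let $E_u$ be the indicator matrix of $(A^u,B^u)$, so that $V_{u+1}-V_u=(V_u-E_u)/(T-u)$.
  When $w(V_{t^*})>0$, every $G_u$ equals $1$, and hence
  \[
    V_{t^*}-p_t=G_t(V_t-p_t)+\sum_{u=t}^{T-n}\frac{G_u(V_u-p_u)}{T-u}+\sum_{u=t}^{T-n}\frac{G_u(p_u-E_u)}{T-u}~.
  \]
  Since $T-u\ge n$ and $|\Test|\le(h-3)n$, eq.~\eqref{eq:delta} bounds the expected $\ell_1$ norm of the first two terms together by $h\delta$.
  The last term is a sum of martingale differences for the filtration generated by $(Y_u)$.
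  Its expected squared Euclidean norm is at most $\sum_{x\ge n}x^{-2}\le2/n$.
  Thus $\E[w(V_{t^*})\|V_{t^*}-p_t\|_1]\le h\delta+2C/\sqrt n$, and Lemma~\ref{lem:conditionals} with $\kappa=\mu$ gives
  \[
    \E F(V_{t^*})\le\E I(p_t)+L(\zeta+\E O_j)+o(1)~.
  \]

  Sum this over the $T-3n$ tasks of $\Test$, add $3n$ copies of the bound $\E F(V_{t^*})\le\log C$, and divide by $T$.
  By Lemma~\ref{lem:chain}, applied to vectors of length $T$,
  \[
    \E F(V_{t^*})-L\,\E O_j\le\frac{I(A;B\mid Z)}{T}+L\zeta+\frac{3\log C}{h}+o(1)~.
  \]
  The rest of $P_i$ is at most $2\alpha+o(1)$.
  As $L\zeta+3\log C/h+2\alpha\le0.4\eps$, the claim follows for large $T$.
\end{proof}

\subsection{Other well-paid equilibria}

Truthfulness is not the only equilibrium that earns the truthful payment.
For instance, both agents can apply the same permutation of the tasks to their signals before reporting.
If the agents do not discuss their signals, however, any comparably paid equilibrium must encode almost all of them.

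\begin{proposition}
  Take either mechanism with $x:=16\eps/\eta^2\le\frac12$, and a standard environment with prior $U\in\Ueta$.
  Suppose that in some equilibrium $Z$ is independent of the signals, and some agent earns at least $I(U)-\eps$.
  Then for both agents,
  \[
    H(S_i\mid R_i,Z)\le T\bigl(H_2(x)+x\log C\bigr)~,
  \]
  where $H_2$ is the binary entropy function.
\end{proposition}

\begin{proof}
  By part (b) and data processing, $I(R_i;S_j\mid Z)\ge T(I(U)-2\eps)$.
  Hence $I(S_i;S_j\mid R_i,Z)=T\,I(U)-I(R_i;S_j\mid Z)\le2\eps T$.
  Let $Y_t:=(R_i,Z,S_i^1,\ldots,S_i^{t-1})$.
  Given $Y_t$, the peer's earlier signals are independent of $(S_i^t,S_j^t)$.
  The chain rule in the proof of Lemma~\ref{lem:chain} therefore gives $\sum_tI(S_i^t;S_j^t\mid Y_t)\le2\eps T$.

  The $t$-th term is the expected Kullback--Leibler divergence of row $S_i^t$ of $Q$ from the law of $S_j^t$ given $Y_t$.
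  Distinct rows of $Q$ are at $\ell_1$ distance at least $|\det Q|\ge\eta$.
  Guess $S_i^t$ by choosing the row nearest to that law.
  By Pinsker's inequality, the guess is wrong with probability at most $8\,I(S_i^t;S_j^t\mid Y_t)/\eta^2$, which averages over $t$ to at most $x$.
  Fano's inequality and the concavity of $H_2$ now bound $\sum_tH(S_i^t\mid Y_t)=H(S_i\mid R_i,Z)$.
\end{proof}

\begin{remark}[What remains open]
  We do not know whether the slack $2\eps$ in Corollary~\ref{cor:informed} can be removed, or whether a one-round mechanism can tolerate an equilibrium error $\eps_0$ that is independent of $T$.
  Also, while the upper bounds hold for arbitrary common information, our truthful equilibria require it to be independent of the signals.
\end{remark}

\end{document}
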